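\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The unmodified Sequential Secant Method converges\\
with its full order from most starting points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sequential Secant Method solves a system $F(x)=0$ of $n$ equations
by affine interpolation at the last $n+1$ iterates. Its classical
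convergence theory assumes that the steps stay uniformly linearly
independent, a property of the whole trajectory that the method does
nothing to enforce. We remove this assumption. Suppose that, at a
solution, the Jacobian and at least one of its directional derivatives
are nonsingular. If the starting points are drawn at random within
distance $\delta$ of the solution then, with probability at least
$1-\delta^c$, the method never breaks down and converges with order
exactly equal to the positive root of $t^{n+1}=t^n+1$. The same proof
gives the exact order of the secant-accelerated residual method of
Birgin and Mart\'{\i}nez with memory $n$. We also show that, for an
open set of problems, the classical assumption fails with probability
tending to one, and that the successful starts may contain no open set
of appreciable measure.
\end{abstract}

\section{Introduction} \label{intro}

When evaluating $F:\R^n\to\R^n$ is expensive and derivatives are not
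available, one would like to solve $F(x)=0$ with a single evaluation
per iteration. The oldest way of doing so is to interpolate $F$ by an
affine function at the last $n+1$ iterates and to move to the zero of
the interpolant. This is the Sequential Secant Method (SSM) of
Wolfe~\cite{wolfe} and Bittner~\cite{bittner}, whose two-dimensional
form goes back to Gauss; see~\cite{or}. Anderson
mixing~\cite{anderson} with depth $n$ is the same iteration.

For $n=1$ the local behavior of the method is completely understood.
For $n\ge2$ the theory is conditional. With $s^j=x^{j+1}-x^j$, the
classical results~\cite{barnes,bittner,jankowska,or,tornheim} assume
a general position condition such as
\begin{equation} \label{genpos}
\inf_{k\ge n}\left|\det\left(\frac{s^{k-n}}{\|s^{k-n}\|},\dots,
\frac{s^{k-1}}{\|s^{k-1}\|}\right)\right|>0,
\end{equation}
and conclude that the $R$-order is at least the positive root of
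$t^{n+1}=t^n+1$. Condition~(\ref{genpos}) involves all the future
iterates, and the method can fail arbitrarily close to a solution.
For this reason the SSM is regarded as unstable, and much work has
gone into variants that monitor the interpolation points and repair
their geometry~\cite{bk,graggstewart,martinez}. The situation is
similar for Anderson mixing, where superlinear convergence has been
obtained by means of restarts or adaptive depth~\cite{chupin}, while
the analyses of fixed depth in~\cite{lz,qld,tk} give linear rates.

Birgin and Mart\'{\i}nez~\cite{bm} used a version of the SSM to
accelerate the residual method DF-SANE~\cite{lmr}, with remarkable
numerical results. They point to the need for uniform linear
independence as a drawback of the SSM. Their own superlinear
convergence theorem also rests on hypotheses about the generated
matrices, and they make no claim that those hypotheses are usually
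satisfied. Thus a basic question lies behind both methods: does the
secant iteration, left to itself, normally converge superlinearly?

In this work we prove that it does. Apart from smoothness, we require
only that the Jacobian $J(x_*)$ at the solution and one of its
directional derivatives be nonsingular. Then, from all starting
configurations within distance $\delta$ of $x_*$, except for a
fraction $\delta^c$ of them, the SSM is defined forever and its order
is exactly the classical one. Only the start is random. To our
knowledge, this is the first local convergence theorem for the
unmodified method on general systems with $n\ge2$ that makes no
assumption on the trajectory. The proof covers at the same time the
method of~\cite{bm} with memory $n$. Two further theorems show that
the result could not have been reached by verifying~(\ref{genpos}),
which may be false with probability close to one, or by finding a
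large open set of good starts, which may not exist.

The mechanism is as follows. Near the solution, the directions of the
residuals approximately follow $n+1$ interleaved orbits of a quadratic
map determined by $F''(x_*)$. These orbits may merge or be chaotic, so
the determinants in~(\ref{genpos}) do become small. However, after $k$
iterations they are modeled by polynomials whose degrees grow like
$2^{k/(n+1)}$, while the number of correct digits grows like $\tau^k$,
where
\[
\tau^{n+1}=\tau^n+1>2.
\]
So, outside a small set of starts, digits are gained much faster than
they are lost to ill-conditioning. Discarding a small set at each
stage and letting fast convergence absorb the small divisors is a
strategy that we borrow from KAM theory~\cite{arnold} and from
parameter exclusion in one-dimensional dynamics~\cite{bc}. The
reduction of a superlinear iteration to a map of directions is also
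familiar in the study of superattracting fixed points~\cite{hp}.

Section~\ref{methods} states the methods and the assumptions.
Section~\ref{onestep} analyzes a single iteration. The convergence
theorem is proved in Section~\ref{local}, and the two complementary
results in Section~\ref{geometry}. Section~\ref{conclusions} contains
final comments.\\

\noindent
\textbf{Notation.} Norms are Euclidean, $\vol$ is Lebesgue measure,
and $n\ge2$ throughout. We write $J_*=J(x_*)$. Boldface letters denote
tuples of vectors of $\R^n$, and $\partial_0$ is the derivative with
respect to the first vector of a tuple. The letter $C$ denotes
positive constants that may change from line to line.

\section{Sequential secant methods} \label{methods}

We describe the two methods together. The integer $\nu$ is the number
of iterates that are kept in addition to the current one.\\

\noindent
\textbf{Algorithm~\ref{methods}.1.} Let $\nu\in\{n,n-1\}$,
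$\sigma\ne0$, and $x^0,\dots,x^\nu\in\R^n$ be given. Set
$k\leftarrow\nu$.
\begin{description}
\item[Step 1.] Put $\xi_j=x^{k-\nu+j}$ for $j=0,\dots,\nu-1$. If
$\nu=n-1$, put also $\xi_{n-1}=x^k-\sigma F(x^k)$.
\item[Step 2.] Let $S_k$ and $Y_k$ be the $n\times n$ matrices with
columns $\xi_j-x^k$ and $F(\xi_j)-F(x^k)$, respectively, for
$j=0,\dots,n-1$. If $Y_k$ is singular, stop.
\item[Step 3.] Define $x^{k+1}=x^k-S_kY_k^{-1}F(x^k)$, increase $k$ by
one, and return to Step~1.
\end{description}

The product $S_kY_k^{-1}$ does not change if differences of
consecutive iterates are used as columns. Hence, for $\nu=n$ this is
the SSM, and $\sigma$ plays no role. For $\nu=n-1$ it is the
accelerated step of~\cite[Algorithm~4.1]{bm} with memory $p=n$ and
trial point $\xi_{n-1}$. In both cases, $\tau\in(1,2)$ denotes the
positive root of
\begin{equation} \label{tau}
\tau^{\nu+1}=\tau^\nu+1.
\end{equation}

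\begin{assump} \label{A1}
$F(x_*)=0$, the matrix $J_*$ is nonsingular, and $F$ has Lipschitz
continuous second derivatives in a neighborhood of $x_*$.
\end{assump}

\begin{assump} \label{A2}
For some $v\in\R^n$, the linear map $w\mapsto F''(x_*)[v,w]$ is
nonsingular. If $\nu=n-1$, then, in addition, $J_*$ is not a multiple
of the identity.
\end{assump}

\noindent
\textbf{Remark.} Assumption~\ref{A2} excludes only a proper algebraic
subset of the possible derivatives at $x_*$, and it is often easy to
check. For instance, the discretized Bratu problems of~\cite{bm} have
the form $F_i(x)=(Ax)_i+\vartheta e^{x_i}-\phi_i$ with $A$ not
diagonal, and $v=(1,\dots,1)^T$ works whenever $\vartheta\ne0$.

Some assumption of this kind is needed. If $a^TF$ is affine for some
$a\ne0$, the SSM gives $a^TF(x^k)=0$ for all $k>n$, and so it stops no
later than at $k=2n+1$. For $n=2$, Assumption~\ref{A2} is the weakest
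possible condition on $F''(x_*)$ for the SSM. Indeed, if it fails, the
two binary quadratic forms in $F''(x_*)[v,v]$ have identically zero
Jacobian determinant and are therefore linearly dependent. The
quadratic Taylor polynomial of $F$ is then a problem of the kind just
described.\\

We fix a constant $K>0$. A \emph{$\delta$-start} is a random tuple
$(x^0,\dots,x^\nu)$ such that $\|x^j-x_*\|\le\delta$ for all $j$, with
a joint density bounded by $K\delta^{-n(\nu+1)}$. Independent points,
uniformly distributed in the ball of radius $\delta$, are an example
for a suitable $K$. Corollary~\ref{corobm} shows how to produce a
$\delta$-start from a single point without knowing $x_*$.

Assumptions~\ref{A1} and~\ref{A2} are in force from now on. All
constants may depend on $F$, $n$, and $\sigma$.

\section{One iteration near the solution} \label{onestep}

It is convenient to use residuals as coordinates. Let $V$ be a small
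open neighborhood of $x_*$ that $F$ maps diffeomorphically onto a ball
centered at the origin, and let $G$ be the inverse map. Define $h$,
$Q$, and $d$ by
\[
J_*(G(r)-x_*)=r+h(r),\qquad
Q(r)=-\tfrac12F''(x_*)[J_*^{-1}r,J_*^{-1}r],\qquad
d(r)=\det Q'(r).
\]
By Assumption~\ref{A1},
\begin{equation} \label{taylor}
h(r)=Q(r)+O(\|r\|^3)\quad\mbox{and}\quad h'(r)=Q'(r)+O(\|r\|^2).
\end{equation}
By Assumption~\ref{A2}, $d$ is a nonzero homogeneous polynomial of
degree $n$.

A \emph{window} is a tuple $\br=(r_0,\dots,r_\nu)$. Apply Steps~1--3
to the iterates $G(r_0),\dots,G(r_\nu)$. Call $Y$ the matrix of
Step~2, $x^+$ the new iterate, and $T(\br)=F(x^+)$ its residual. We
say that $T(\br)$ is defined if $Y$ is nonsingular and $x^+$ and all
the $\xi_j$ belong to $V$. Put $p_j=F(\xi_j)$ and
$\lambda=Y^{-1}r_\nu$. Since $r_\nu=\sum_j\lambda_j(p_j-r_\nu)$, the
linear terms cancel in Step~3 and we get
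\begin{equation} \label{exact}
w:=J_*(x^+-x_*)=h(r_\nu)-\sum_{j=0}^{n-1}\lambda_j\,[h(p_j)-h(r_\nu)],
\qquad T(\br)=F(x_*+J_*^{-1}w).
\end{equation}

At the beginning, all the residuals in the window have about the same
size. Later, each one is much smaller than its predecessor. To cover
these cases and the intermediate ones, for $1\le q\le\nu+1$ and
$0<\eta<1$ we say that positive numbers $\rho_0,\dots,\rho_\nu$ are
\emph{scales of type $(q,\eta)$} if
\[
\rho_0=\dots=\rho_{q-1}\le\eta\quad\mbox{and}\quad
\rho_j\le\eta\rho_{j-1}\ \mbox{ for } q\le j\le\nu.
\]
To each $q$ we associate a rational map $\Phi_q$, which will be the
leading term of $T$. Given $\bz=(z_0,\dots,z_\nu)$, let $\bar z_j=z_j$
for $j<\nu$ and, if $\nu=n-1$, let $\bar z_{n-1}=(I-\sigma J_*)z_\nu$.
Define
\[
M_q(\bz)=\left\{\begin{array}{ll}
(z_0,\dots,z_{n-1}) & \mbox{if } q\le\nu=n,\\[1mm]
(z_0,\dots,z_{n-2},-\sigma J_*z_\nu) & \mbox{if } q\le\nu=n-1,\\[1mm]
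(\bar z_0-z_\nu,\dots,\bar z_{n-1}-z_\nu) & \mbox{if } q=\nu+1,
\end{array}\right.
\]
and, with $(\omega_0,\dots,\omega_{n-1})^T=M_q(\bz)^{-1}z_\nu$,
\[
\Phi_q(\bz)=-\sum_{j=0}^{q-1}\omega_jQ(z_j)\quad(q\le\nu),\qquad
\Phi_{\nu+1}(\bz)=Q(z_\nu)-\sum_{j=0}^{n-1}\omega_j\,[Q(\bar z_j)-Q(z_\nu)].
\]
Let $\ell(y)$ be the determinant of $M_1(\bz)$ with its first column
replaced by $y$. The linear form $\ell$ depends on $z_1,\dots,z_\nu$,
but not on $z_0$. By Cramer's rule,
\begin{equation} \label{phi1}
\Phi_1(\bz)=-\omega_0Q(z_0),\qquad \omega_0=\ell(z_\nu)/\ell(z_0).
\end{equation}
The quantities that must not become too small are collected in the
polynomial
\begin{equation} \label{defP}
P(\bz)=\ell(z_0)\,\ell(z_\nu)\,d(z_0).
\end{equation}
It is homogeneous in each $z_j$ separately and has total degree $3n$.
It is not the zero polynomial. This is clear for $\nu=n$. For
$\nu=n-1$, we have $\ell(z_\nu)\ne0$ if $z_\nu$ and $J_*z_\nu$ are
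independent, which Assumption~\ref{A2} allows, and $z_1,\dots,z_{n-2}$
complete them to a basis.

The first lemma says that, in each model, the new residual depends on
the oldest one in a nondegenerate way.

\begin{lem} \label{model}
For every $q$, neither $\det M_q$ nor the rational function
$\det\partial_0\Phi_q$ vanishes identically. Moreover,
\begin{equation} \label{jac}
\det\partial_0\Phi_1(\bz)=\tfrac12(-\omega_0)^n\,d(z_0).
\end{equation}
\end{lem}

\begin{pro}
Let $\Pi y=z_0\,\ell(y)/\ell(z_0)$, a projection of rank one.
Differentiating~(\ref{phi1}) and using $Q'(z_0)z_0=2Q(z_0)$, we obtain
$\partial_0\Phi_1=-\omega_0Q'(z_0)(I-\frac12\Pi)$. This
gives~(\ref{jac}), which is nonzero wherever $P\ne0$.

For $2\le q\le\nu$ we have $M_q=M_1$ and, for $t\ne0$,
\[
\Phi_q(z_0,tz_1,\dots,tz_{q-1},z_q,\dots,z_\nu)
=\Phi_1(\bz)-t\sum_{j=1}^{q-1}\omega_jQ(z_j).
\]
Thus $\partial_0\Phi_q$ is nonsingular at this point if $P(\bz)\ne0$
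and $t$ is small.

Finally, replace $z_\nu$ by $tz_\nu$ in $M_{\nu+1}$ and, if $\nu=n-1$,
divide the last column by $t$. The resulting matrix tends to
$M_\nu(\bz)$ as $t\to0$. It follows that, where $M_\nu(\bz)$ is
nonsingular, $t^{-1}\Phi_{\nu+1}(z_0,\dots,z_{\nu-1},tz_\nu)$ extends
smoothly to $t=0$ with value $\Phi_\nu(\bz)$. So the claims for
$q=\nu+1$ follow from those for $q=\nu$.
\end{pro}

The next lemma compares the iteration with its model and bounds the
factor by which it can compress volume. For $0<\eps\le1/2$, define
\[
D_q(\eps)=\{\bz:\ \|z_j\|\le1/\eps\mbox{ for all }j,\ \
|\det M_q(\bz)|\ge\eps,\ \ |\det\partial_0\Phi_q(\bz)|\ge\eps\}.
\]

\begin{lem} \label{step}
There exists $\beta\ge1$ with the following property. Let
$0<\eps\le1/2$, let $0<\eta\le\eps^\beta$, and let
$\rho_0,\dots,\rho_\nu$ be scales of type $(q,\eta)$. Then
\[
\Psi(\bz)=\frac{T(\rho_0z_0,\dots,\rho_\nu z_\nu)}{\rho_0\rho_\nu}
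\]
is defined on $D_q(\eps)$. On this set, $\det Y$ has the sign of
$\det M_q(\bz)$ and
\begin{equation} \label{approx}
\|\Psi(\bz)-\Phi_q(\bz)\|\le\eta\,\eps^{-\beta},\qquad
\|\Psi(\bz)\|\le\eps^{-\beta}.
\end{equation}
Moreover, for fixed $z_1,\dots,z_\nu$ and every Borel set
$E\subset\R^n$,
\begin{equation} \label{volume}
\vol\{z_0:\ \bz\in D_q(\eps),\ \Psi(\bz)\in E\}\le\eps^{-\beta}\vol(E).
\end{equation}
\end{lem}

\begin{pro}
The constants $C$ below do not depend on $\beta$, which is taken large
at the end. Since $\eps\le1/2$, constant factors can be absorbed into
powers of $\eps$. We work on the larger set
\[
D'=\{\bz:\ \|z_j\|\le2/\eps\mbox{ for all }j,\ \ |\det M_q(\bz)|\ge\eps/2\}.
\]
There, by Cramer's rule, $M_q^{-1}$, $\Phi_q$, and their first and
second derivatives are bounded by $\eps^{-C}$. We write $O_*(\eta)$
for a function that is bounded on $D'$ by $\eta\eps^{-C}$, together
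with its derivative $\partial_0$.

For $\beta$ large, the points $G(\rho_jz_j)$ exist and all the $\xi_j$
belong to $V$. Write $p_j=\rho_j\tilde z_j$ for $j=0,\dots,n-1$. If
$j<\nu$, then $\tilde z_j=\bar z_j$. If $j=\nu=n-1$, then $\tilde z_j$
does not depend on $z_0$ and equals $\bar z_j+O_*(\eta)$, because
$F(G(r)-\sigma r)=(I-\sigma J_*)r+O(\|r\|^2)$. Put
$h_j(z)=\rho_j^{-2}h(\rho_jz)$. By~(\ref{taylor}),
\[
h_j(\tilde z_j)=Q(\bar z_j)+O_*(\eta)\quad\mbox{and}\quad
h_\nu(z_\nu)=Q(z_\nu)+O_*(\eta).
\]

We have $Y=\hat M\operatorname{diag}(\rho_0,\dots,\rho_{n-1})$, where
$\hat M$ has columns $\tilde z_j-(\rho_\nu/\rho_j)z_\nu$. For $i\ge
j$, the quotient $\rho_i/\rho_j$ equals $1$ if $i=j$ or $i<q$, and it
is at most $\eta$ otherwise. Hence $\hat M=M_q+O_*(\eta)$. For $\beta$
large, all matrices on the segment from $M_q$ to $\hat M$ are
nonsingular, which proves the claim on the sign, and
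$\hat\omega:=\hat M^{-1}z_\nu=\omega+O_*(\eta)$. Substituting
$\lambda_j=\hat\omega_j\rho_\nu/\rho_j$ in~(\ref{exact}) gives
\[
\frac{w}{\rho_0\rho_\nu}=\frac{\rho_\nu}{\rho_0}\,h_\nu(z_\nu)
-\sum_{j=0}^{n-1}\hat\omega_j\,\frac{\rho_j}{\rho_0}
\left[h_j(\tilde z_j)-\Big(\frac{\rho_\nu}{\rho_j}\Big)^2h_\nu(z_\nu)\right].
\]
The terms that contain a quotient not exceeding $\eta$ are
$O_*(\eta)$, and the others add up to $\Phi_q(\bz)+O_*(\eta)$. In
particular $\|w\|\le\eta^2\eps^{-C}$, so $x^+\in V$. The map $w\mapsto
F(x_*+J_*^{-1}w)$ equals $w+O(\|w\|^2)$ and has derivative
$I+O(\|w\|)$. Therefore
\begin{equation} \label{c1}
\Psi=\Phi_q+O_*(\eta),
\end{equation}
and~(\ref{approx}) follows.

Now fix $z_1,\dots,z_\nu$, regard $\Psi$ and $\Phi_q$ as functions of
$z_0$, and let $H=\{z_0:\bz\in D_q(\eps)\}$. There are numbers
$B=\eps^{-C}$ and $\varrho=\eps^{C'}$, with $C'$ independent of
$\beta$, such that the following holds for every $a\in H$. The matrix
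$A=\partial_0\Phi_q(a)$ satisfies $\|A^{-1}\|\le B$, and on the ball
$\|z_0-a\|\le\varrho$ we have $\bz\in D'$ and
$\|\partial_0\Phi_q-A\|\le1/(4B)$. By~(\ref{c1}), for $\beta$ large,
$\|\partial_0\Psi-A\|\le1/(2B)$ on this ball, so that
\[
\|\Psi(y)-\Psi(y')\|\ge\|y-y'\|/(2B)
\]
for any two of its points. The points of the ball that are mapped into
$E$ thus have volume at most $(2B)^n\vol(E)$. A maximal
$\varrho$-separated subset of $H$ provides a covering of $H$ by at
most $(3/(\eps\varrho))^n$ such balls. This proves~(\ref{volume}).
\end{pro}

\section{Local convergence} \label{local}

In this section the algorithm is run from a $\delta$-start. We write
\[
r_k=F(x^k),\qquad u_k=r_k/\|r_k\|,\qquad t_k=-\log\|r_k\|,\qquad
L=\log(1/\delta).
\]
The expected size of $r_k$ is $\delta^{a_k}$, where
\[
a_0=\dots=a_\nu=1,\qquad a_{k+1}=a_k+a_{k-\nu}\quad(k\ge\nu).
\]
By~(\ref{tau}) and induction, $\tau^{k-\nu}\le a_k\le\tau^k$. We put
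$Z_k=\delta^{-a_k}r_k$ and $\br_k=(r_{k-\nu},\dots,r_k)$, and we
define $\bu_k$ and $\bZ_k$ in the same way. We call an event
\emph{likely} if, for some $c>0$, its probability is at least
$1-\delta^c$ for all sufficiently small $\delta$, uniformly over the
$\delta$-starts. A finite intersection of likely events is likely.

We begin with a standard estimate for the set on which a polynomial is
small.

\begin{lem} \label{sublevel}
Let $R$ be a nonzero polynomial on $\R^s$ of degree at most $D$, where
$D\ge1$. There exists $C_R$ such that, for all $\Lambda\ge1$ and
$t>0$,
\[
\vol\{y:\ \|y\|\le\Lambda,\ |R(y)|\le t\}\le C_R\,\Lambda^s\,t^{1/D}.
\]
\end{lem}

\begin{pro}
The claim is trivial if $t>1$ or if $R$ is constant. Otherwise let
$D'\ge1$ be the degree of $R$. After a rotation, the coefficient $a$
of $y_1^{D'}$ is nonzero. For fixed $y_2,\dots,y_s$, the inequality
$|R(y)|\le t$ forces $y_1$ to be within $(t/|a|)^{1/D'}$ of one of
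$D'$ complex roots. Fubini's theorem gives the result.
\end{pro}

The following lemma takes care of any fixed number of iterations.

\begin{lem} \label{first}
Fix $k\ge\nu$ and $b>0$.
\begin{enumerate}
\item[(a)] There is a likely event $\cA$ on which $x^0,\dots,x^k$ are
defined and belong to $V$, and $\|Z_j\|\le\delta^{-b}$ for $j\le k$,
such that $\Pr(\cA\cap\{\bZ_k\in E\})\le\delta^{-b}\vol(E)$ for every
Borel set $E$ of windows.
\item[(b)] For every nonzero rational function $R$ of a window, it is
likely that $R(\bZ_k)$ is defined and $|R(\bZ_k)|\ge\delta^b$.
\end{enumerate}
\end{lem}

\begin{pro}
We first show that, for a given $k$, the validity of (a) for all $b$
implies (b). Let $\cA'$ be the event of (a) for an exponent $b'$. If
$R$ is a polynomial of degree at most $D$, Lemma~\ref{sublevel} gives
\[
\Pr(\cA'\cap\{|R(\bZ_k)|<\delta^b\})\le
C_R'\,\delta^{\,b/D-b'(1+n(\nu+1))},
\]
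and the exponent is positive for small $b'$. If $R$ is a quotient of
polynomials, we apply this to both of them with $b/2$ in place of $b$.
We also note that, for small $b'$ and $\delta$, the denominator is at
most $\delta^{-b/2}$ in absolute value on $\cA'$.

We prove (a) by induction on $k$. For $k=\nu$, both $\bZ_\nu$ and its
density are bounded independently of $\delta$. Assume that (a), and
hence (b), holds for $k$ and all exponents. The numbers
$\rho_j=\delta^{a_{k-\nu+j}}$ are scales of type $(q,\delta)$ with
$q=\max\{1,2\nu+1-k\}$, and $\rho_0\rho_\nu=\delta^{a_{k+1}}$. Take
$\eps=\delta^{\min\{1,b/2\}/\beta}$, so that $\delta\le\eps^\beta$ and
$\eps^{-\beta}\le\delta^{-b/2}$. By (a), (b), and Lemma~\ref{model},
the event $\bZ_k\in D_q(\eps)$ is likely. Let $\cA$ be its
intersection with the event of (a) for $k$ and $b/2$. On $\cA$,
Lemma~\ref{step} shows that $x^{k+1}\in V$ and that
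$Z_{k+1}=\Psi(\bZ_k)$ has norm at most $\delta^{-b/2}$.
By~(\ref{volume}) and Fubini's theorem, the set of $\bz\in D_q(\eps)$
with $(z_1,\dots,z_\nu,\Psi(\bz))\in E$ has volume at most
$\delta^{-b/2}\vol(E)$. This gives (a) for $k+1$.
\end{pro}

For the remaining iterations we need estimates that are uniform in
$k$. Since $\tau^{\nu+1}=\tau^\nu+1>2$, we can fix $\theta$ such that
\begin{equation} \label{theta}
2^{1/(\nu+1)}<\theta<\tau.
\end{equation}
With a small $b>0$ that will be chosen later, define
\[
\kappa=\tfrac14\tau^{-3\nu},\qquad
\eta_k=\delta^{2\kappa\tau^k},\qquad \eps_k=\delta^{b\theta^k}.
\]
We say that a window of nonzero vectors is \emph{$k$-regular} if their
norms are scales of type $(1,\eta_k)$ and the tuple $\bu$ of their
directions satisfies $|P(\bu)|\ge\eps_k$.

Volume must now be measured in a way that does not see the shrinking
of the residuals. Let $\mu$ be the measure $dr/\|r\|^n$ on
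$\R^n\setminus\{0\}$, and use the same letter for the product measure
on windows. It is invariant under dilations. In the coordinates
$t=-\log\|r\|$ and $u=r/\|r\|$, it is the product of $dt$ and the
surface measure of the unit sphere.

In the next lemma, subscripts refer to positions in an arbitrary
window.

\begin{lem} \label{regular}
There exist $C_1,b_1>0$ such that the following holds whenever $b\le
b_1$, $\delta^b\le1/2$, and $k\ge2\nu$. If $\br=(r_0,\dots,r_\nu)$ is
$k$-regular, with directions $\bu$, then $r^+=T(\br)$ is defined,
$\det Y$ has the sign of $\det M_1(\bu)$, and
\begin{equation} \label{size}
\eps_k^{C_1}\le\frac{\|r^+\|}{\|r_0\|\,\|r_\nu\|}\le\eps_k^{-C_1},
\end{equation}
\begin{equation} \label{direction}
\left\|\frac{r^+}{\|r^+\|}+\sgn(\omega_0)\frac{Q(u_0)}{\|Q(u_0)\|}\right\|
\le\delta^{\kappa\tau^k},
\end{equation}
where $\omega_0$ is given by~(\ref{phi1}) at $\bu$. Moreover, for
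fixed $r_1,\dots,r_\nu$ and every Borel set
$E\subset\R^n\setminus\{0\}$,
\begin{equation} \label{muvol}
\mu\{r_0:\ \br\mbox{ is $k$-regular},\ T(\br)\in E\}\le\eps_k^{-C_1}\mu(E).
\end{equation}
\end{lem}

\begin{pro}
The constants in this proof do not depend on $b$, $\delta$, or $k$.
Since $\theta<\tau$,
\begin{equation} \label{beats}
\eta_k\le\delta^{\kappa\tau^k}\eps_k^{\kappa/b},
\end{equation}
and $\kappa/b$ is as large as we wish if $b_1$ is small.

The three factors in~(\ref{defP}) are bounded on unit vectors, so at
$\bu$ each of them is at least $\eps_k^C$ in absolute value. Also,
$2\|Q(u_0)\|=\|Q'(u_0)u_0\|\ge|d(u_0)|/\|Q'(u_0)\|^{n-1}$.
By~(\ref{phi1}) and~(\ref{jac}), it follows that $\bu\in
D_1(\eps_k^C)$ and $\eps_k^C\le\|\Phi_1(\bu)\|\le\eps_k^{-C}$.
By~(\ref{beats}), Lemma~\ref{step} applies with $\rho_j=\|r_j\|$. It
gives the claim on the sign and
\[
\left\|\frac{r^+}{\|r_0\|\,\|r_\nu\|}+\omega_0Q(u_0)\right\|\le\eta_k\eps_k^{-C}.
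\]
Using~(\ref{beats}) again, we obtain~(\ref{size})
and~(\ref{direction}).

By countable additivity, it suffices to prove~(\ref{muvol}) when $E$
lies in a shell $\rho\le\|r\|<2\rho$ and the set on the left is not
empty. Take $\rho_0=\rho/\|r_\nu\|$ and $\rho_j=\|r_j\|$ for $j\ge1$.
If $r_0$ belongs to that set, then~(\ref{size}) shows that
$z_0=r_0/\rho_0$ satisfies $\eps_k^C\le\|z_0\|\le\eps_k^{-C}$. Hence
the $\rho_j$ are scales of type $(1,\eta_k\eps_k^{-C})$ and, with a
larger $C$, $(z_0,u_1,\dots,u_\nu)\in D_1(\eps_k^C)$.
By~(\ref{beats}) and~(\ref{volume}), these points $z_0$ form a set of
volume at most $\eps_k^{-C}\vol(E/\rho)\le2^n\eps_k^{-C}\mu(E)$. The
lower bound on $\|z_0\|$ and the invariance of $\mu$
give~(\ref{muvol}), after increasing $C_1$.
\end{pro}

Let $\cG_{2\nu-1}$ be the event of Lemma~\ref{first}(a) for $k=2\nu$,
intersected with the event that $\|Z_j\|\ge\delta^b$ for all
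$j\le2\nu$. It is likely, by Lemma~\ref{first}(b) applied to the
squared norms of the entries of $\bZ_\nu$ and $\bZ_{2\nu}$. For
$k\ge2\nu$, define
\[
\cG_k=\cG_{k-1}\cap\{\br_k\mbox{ is $k$-regular}\}.
\]
By Lemma~\ref{regular}, the window $\br_k$ is defined on $\cG_{k-1}$.
The next lemma shows that regularity can be lost only through a small
value of $P$, and that the distribution of the surviving trajectories
concentrates slowly.

\begin{lem} \label{propagate}
There exist $C_2,b_2>0$ such that the following holds whenever $b\le
b_2$, $\delta$ is small enough (depending on $b$), and $k\ge2\nu$. On
$\cG_{k-1}$, the norms of the entries of $\br_k$ are scales of type
$(1,\eta_k)$, and $0\le t_j\le2\tau^kL$ for $k-\nu\le j\le k$.
Moreover, for every Borel set $E$ of windows,
\begin{equation} \label{density}
\Pr(\cG_{k-1}\cap\{\br_k\in E\})\le\eps_k^{-C_2}\mu(E).
\end{equation}
\end{lem}

\begin{pro}
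Let $e_j=t_j-a_jL$. On $\cG_{k-1}$ we have $|e_j|\le bL$ for
$j\le2\nu$ and, by~(\ref{size}),
\begin{equation} \label{recurrence}
|t_{j+1}-t_j-t_{j-\nu}|\le C_1b\,\theta^jL\qquad(2\nu\le j<k).
\end{equation}
The same inequality holds with $e$ in place of $t$. By~(\ref{tau}),
the number $\max_{i\le j}\tau^{-i}|e_i|$ increases by at most
$C_1b\,\theta^j\tau^{-j-1}L$ when $j$ is replaced by $j+1$. Thus, for
a small enough $b_2\le b_1$,
\[
|e_j|\le\Big(1+\frac{C_1}{\tau-\theta}\Big)b\,\tau^jL\le\kappa\tau^jL
\qquad(j\le k).
\]
For $k-\nu<j\le k$ we have
$a_j-a_{j-1}=a_{j-1-\nu}\ge\tau^{k-3\nu}=4\kappa\tau^k$, and so
$t_j-t_{j-1}\ge2\kappa\tau^kL$. In the same way,
$t_{k-\nu}\ge2\kappa\tau^kL$ and $t_k\le2\tau^kL$. This proves the
first two claims.

Let $C_2=\max\{1+n(\nu+1),\,C_1/(\theta-1)\}$. For $k=2\nu$,
inequality~(\ref{density}) follows from Lemma~\ref{first}(a), because
$\mu$ is invariant under dilations,
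$\vol\le\delta^{-bn(\nu+1)}\mu$ on windows whose entries have norm at
most $\delta^{-b}$, and $\eps_{2\nu}\le\delta^b$. Suppose that it
holds for $k$. By~(\ref{muvol}) and Fubini's theorem, the $k$-regular
windows whose successor lies in $E$ have $\mu$-measure at most
$\eps_k^{-C_1}\mu(E)$. Therefore
\[
\Pr(\cG_k\cap\{\br_{k+1}\in E\})\le\eps_k^{-C_2-C_1}\mu(E)
\le\eps_{k+1}^{-C_2}\mu(E),
\]
since $\eps_{k+1}=\eps_k^\theta$ and $C_1+C_2\le\theta C_2$.
\end{pro}

We are ready for the main result. The bound~(\ref{density}) at
iteration $k$ is too weak to show that $|P(\bu_k)|<\eps_k$ is
improbable. We will use it a fixed, large number of iterations
earlier. Each time we go back $\nu+1$ iterations, the degree of the
relevant polynomial doubles, but the logarithm of the density bound is
divided by $\theta^{\nu+1}>2$.

\begin{teo} \label{main}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. There exist
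$c,\delta_0>0$ such that, for every $\delta\le\delta_0$ and every
$\delta$-start, Algorithm~\ref{methods}.1 has the following properties
with probability at least $1-\delta^c$.
\begin{enumerate}
\item[(a)] $Y_k$ is nonsingular for all $k\ge\nu$, and $x^k$ converges
to $x_*$.
\item[(b)] $0<\|F(x^{k+1})\|\le\delta^{c\tau^k}\|F(x^k)\|$ for all
$k\ge\nu$.
\item[(c)] The sequence $\tau^{-k}\log(1/\|x^k-x_*\|)$ has a finite
positive limit. In particular, the order of convergence is exactly
$\tau$:
\[
\lim_{k\to\infty}\frac{\log\|x^{k+1}-x_*\|}{\log\|x^k-x_*\|}=\tau.
\]
\end{enumerate}
\end{teo}

\begin{pro}
The constant $C_2$ does not depend on $b$. By~(\ref{theta}), we can
choose first an integer $m\ge1$, and then $b\le b_2$, such that
\begin{equation} \label{choice}
\theta^N\ge(C_2+2)D\quad\mbox{and}\quad b\,\theta^N\le\kappa,
\qquad\mbox{where } N=m(\nu+1),\ D=3n\,2^m.
\end{equation}
From now on, constants may depend on $m$, but not on $k$ or $\delta$.
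We will show that $\cG=\bigcap_k\cG_k$ is likely. By
Lemma~\ref{propagate},
\[
\cG_{k-1}\setminus\cG_k=\cG_{k-1}\cap\{|P(\bu_k)|<\eps_k\}.
\]

For each fixed $k$, Lemma~\ref{first} shows that it is likely that
$|P(\bZ_k)|\ge\delta^{b/2}$ and that the entries of $\bZ_k$ have norm
at most $\delta^{-b/(6n)}$. In that case, by homogeneity,
$|P(\bu_k)|\ge\delta^b\ge\eps_k$. Hence $\cG_{2\nu+N-1}$ is likely.

Let $Q^{[m]}$ be the $m$-fold composition of $Q$, and define
\[
P_m(\bz)=P\big(Q^{[m]}(z_0),\dots,Q^{[m]}(z_\nu)\big).
\]
Since $d\ne0$, the image of $Q$ has interior points. So, substituting
$Q(z_j)$ for each $z_j$ in a nonzero polynomial gives a nonzero
polynomial. By induction, $P_m\ne0$. It has degree $D$ and is
homogeneous in each $z_j$.

Let $k\ge2\nu+N$, put $l=k-N$, and suppose that
$\cG_{k-1}\setminus\cG_k$ occurs. For $l-\nu\le i\le k-\nu-1$,
inequality~(\ref{direction}) for the window $\br_{i+\nu}$ gives
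\[
Q(u_i)=\alpha_iu_{i+\nu+1}+O(\delta^{\kappa\tau^l}),\qquad|\alpha_i|\le C.
\]
The map $Q$ is homogeneous and is Lipschitz on bounded sets. Applying
the last relation $m$ times, we get
\[
Q^{[m]}(u_j)=\alpha_j'u_{j+N}+O(\delta^{\kappa\tau^l}),\qquad
|\alpha_j'|\le C,\qquad l-\nu\le j\le l.
\]
Since $P$ is homogeneous in each argument, and
$\delta^{\kappa\tau^l}\le\eps_k$ by~(\ref{choice}), this implies
\begin{equation} \label{back}
|P_m(\bu_l)|\le C\big(|P(\bu_k)|+\delta^{\kappa\tau^l}\big)\le2C\eps_k.
\end{equation}
Shortening the entries of a tuple does not increase $|P_m|$. Thus, by
Lemma~\ref{sublevel} and polar coordinates, the tuples of unit vectors
that satisfy~(\ref{back}) have surface measure at most
$C\eps_k^{1/D}$. In addition, $0\le t_j\le2\tau^lL$ for $l-\nu\le j\le
l$. So $\br_l$ belongs to a deterministic set of $\mu$-measure at most
$C(\tau^lL)^{\nu+1}\eps_k^{1/D}$. Now we use~(\ref{density}) at
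iteration $l$, the identity $\eps_k=\eps_l^{\theta^N}$,
and~(\ref{choice}):
\[
\Pr(\cG_{k-1}\setminus\cG_k)\le
C(\tau^lL)^{\nu+1}\eps_l^{\theta^N/D-C_2}\le C(\tau^lL)^{\nu+1}\eps_l^2.
\]
If $L\ge1$, then $\tau^lL$ is bounded by a fixed power of
$\theta^lL$, while $\eps_l=\exp(-b\,\theta^lL)$. Hence, for small
$\delta$, the right-hand side is at most $\eps_l$ for all $l$
simultaneously. Also, $\sum_{l\ge2\nu}\eps_l\le\delta^b$ for small
$\delta$. This proves that $\cG$ is likely.

On $\cG$, all the iterates are defined and belong to $V$, and $\br_k$
is $k$-regular for all $k\ge2\nu$. This gives (a) and (b) if
$c\le2\kappa$. By~(\ref{recurrence}), the numbers $v_k=\tau^{-k}t_k$
satisfy
\[
v_{k+1}=\tau^{-1}v_k+\tau^{-\nu-1}v_{k-\nu}+f_k,\qquad\sum_k|f_k|<\infty.
\]
By~(\ref{tau}), the companion matrix of this recurrence is stochastic.
It is also irreducible and has a positive diagonal entry, so its
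powers converge to a matrix with equal rows. As the $f_k$ are
summable, $v_k$ converges. The limit is positive because
$t_k\ge2\kappa\tau^kL$. Since $\|x^k-x_*\|/\|r_k\|$ is bounded and
bounded away from zero, (c) follows.
\end{pro}

The corollary below applies the theorem to the complete method
of~\cite{bm}, started from one point. With $f=\frac12\|F\|^2$, that
method tries the point $x^k-\sigma_kv^k$, where $\|v^k\|=\|F(x^k)\|$
and $|\sigma_k|\in[\sigma_{\min},\sigma_{\max}]$. The trial point is
accepted without backtracking if
\begin{equation} \label{test}
f(x^k-\sigma_kv^k)\le\max_{0\le j\le\min\{k,M-1\}}f(x^{k-j})
+\bar\eta_k-\gamma f(x^k),
\end{equation}
where the integer $M$, the number $\gamma\in(0,1)$, and the tolerances
$\bar\eta_k>0$ are given. In an accelerated iteration, $x^{k+1}$ is
whichever of the trial point and the secant point has the smaller
residual.

\begin{coro} \label{corobm}
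Suppose that Assumptions~\ref{A1} and~\ref{A2} hold with $\nu=n-1$,
that $M\ge2$, that $|\sigma|\in[\sigma_{\min},\sigma_{\max}]$, and
that $I-\sigma J_*$ is nonsingular. Let $\Sigma$ be a compact interval
of positive length in
$[\sigma_{\min},\sigma_{\max}]\cap(0,1/\|J_*\|)$. Perform the first
$n$ iterations of the method of~\cite{bm} without acceleration,
drawing $v^k/\|v^k\|$ and $\sigma_k\in\Sigma$ independently and
uniformly. Afterwards use $v^k=F(x^k)$, $\sigma_k=\sigma$, and
acceleration with memory $p=n$. Then there exists $c>0$ such that, for
every $x^0\ne x_*$ close enough to $x_*$, with probability at least
$1-\|x^0-x_*\|^c$, no backtracking occurs and the iterates converge to
$x_*$ with order exactly equal to the positive root of
$t^n=t^{n-1}+1$.
\end{coro}

\begin{pro}
If $x^0$ is close to $x_*$, then~(\ref{test}) holds for $k\le n$,
because $\bar\eta_0,\dots,\bar\eta_n$ are positive. By the choice of
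$\Sigma$, the ratios $\|F(x^{k+1})\|/\|F(x^k)\|$ for $k<n$ are bounded
and bounded away from zero. For these $k$, the conditional density of
$x^{k+1}$ is at most $C\|F(x^k)\|^{-n}$. Thus $(x^1,\dots,x^n)$ is a
$\delta$-start, with $\delta=C\|x^0-x_*\|$ and $K$ independent of
$x^0$.

Consider the sequence that Algorithm~\ref{methods}.1 generates from
this start, on the event of Theorem~\ref{main}. Since $I-\sigma J_*$
is nonsingular, the norm of the trial residual lies between two fixed
positive multiples of $\|F(x^k)\|$. By Theorem~\ref{main}(b), for
small $\delta$, the secant point is always better than the trial
point, and for $k>n$ the term $f(x^{k-1})$ guarantees~(\ref{test}).
So the two algorithms generate the same sequence.
\end{pro}

\section{General position and the set of good starts} \label{geometry}

In this section $\nu=n$, and $\cG$ is the likely event constructed in
the proof of Theorem~\ref{main}. The first result shows that, for an
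open set of problems, the classical hypothesis~(\ref{genpos}) fails as
badly as possible along the trajectories that we have just proved to
converge with full order.

\begin{teo} \label{collapse}
For every $n\ge2$, there is a nonempty open set of pairs
$(J_*,F''(x_*))$, all satisfying Assumption~\ref{A2}, for which the
following holds. There is a line such that, on $\cG$, the angle
between $s^k$ and this line tends to zero. In particular,
(\ref{genpos}) holds with probability at most $\delta^c$.
\end{teo}

\begin{pro}
Fix a unit vector $e$, and consider the pairs that satisfy
Assumption~\ref{A2} and for which $Q$ is close to the quadratic map
$r\mapsto\|r\|^2e$. They form a nonempty open set, because $Q$ depends
continuously on the pair, every homogeneous quadratic map arises in
this way, and Assumption~\ref{A2} is an open and dense condition. On
the unit sphere, the map $\hat Q(u)=Q(u)/\|Q(u)\|$ is $C^1$-close to a
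constant. So we may assume that it has Lipschitz constant at most
$1/2$, and it has a fixed point $u_*$.

Let $\psi_k=\min\{\|u_k-u_*\|,\|u_k+u_*\|\}$. Since $\hat Q$ is even,
(\ref{direction}) gives
$\psi_{k+1}\le\frac12\psi_{k-n}+\delta^{\kappa\tau^k}$ on $\cG$ for
$k\ge2n$. Hence $\psi_k\to0$. By Theorem~\ref{main}(b),
$s^k=-J_*^{-1}r_k+o(\|r_k\|)$, so the line spanned by $J_*^{-1}u_*$
has the required property.
\end{pro}

The second result shows that the set of starts in Theorem~\ref{main}
cannot be taken to be open, even for a very simple problem. In this
example, most starts are successful, and yet most starts are limits of
starts for which the algorithm stops at Step~2. (We count any singular
$Y_k$ as a stop, including one caused by hitting a solution exactly.)

\begin{teo} \label{cantor}
Identify $\R^2$ with the complex plane, and let $F(x)=x-x^2$ and
$x_*=0$. Let $\mathcal{O}$ be the interior of the set of triples
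$(x^0,x^1,x^2)$ for which all the matrices $Y_k$ of the SSM are
nonsingular. Then Theorem~\ref{main} applies, but for small $\delta$ a
$\delta$-start belongs to $\mathcal{O}$ with probability at most
$\delta^c$.
\end{teo}

\begin{pro}
Here $Q(r)=r^2$ and $d(r)=4|r|^2$, so both assumptions hold. The set
$\mathcal{O}$ is a countable union of open balls. Let $U$ be one of
them, and let $\cG_U$ be the event that $\cG$ occurs and the start
lies in $U$. It suffices to prove that $\Pr(\cG_U)=0$.

Put $\zeta_k=\overline{u_k}\,u_{k+1}$, so that $|\zeta_k|=1$ and
$\det(u_k,u_{k+1})=\operatorname{Im}\zeta_k$. Each $\det Y_k$ is
continuous and nonzero on $U$, and so it has constant sign there. By
Lemma~\ref{regular}, for $k\ge2$ the sign
$\chi_k=\sgn\operatorname{Im}\zeta_k=\sgn\det Y_{k+2}$ is therefore
constant on $\cG_U$. For the window $\br_{k+2}$ we have
$\omega_0=-\operatorname{Im}\zeta_{k+1}/\operatorname{Im}\zeta_k$.
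Thus~(\ref{direction}) gives
$u_{k+3}=\chi_k\chi_{k+1}u_k^2+O(\delta^{\kappa\tau^k})$ and,
consequently,
\begin{equation} \label{doubling}
\zeta_{k+3}=\chi_k\chi_{k+2}\,\zeta_k^2+O(\delta^{\kappa\tau^k}).
\end{equation}

By regularity, $|\operatorname{Im}\zeta_{k+3}|\ge\eps_{k+5}/4$, which
exceeds the error in~(\ref{doubling}) for all large $k$. For such $k$,
the sign of
$\operatorname{Im}(\zeta_k^2)=2\operatorname{Re}\zeta_k\operatorname{Im}\zeta_k$
is also constant on $\cG_U$, and so $\zeta_k$ lies in a fixed
quadrant. If $\zeta_k$ and $\zeta_k'$ correspond to two outcomes in
$\cG_U$, it follows that $|\zeta_k+\zeta_k'|\ge\sqrt2$.
By~(\ref{doubling}),
\[
|\zeta_{k+3}-\zeta_{k+3}'|\ge\sqrt2\,|\zeta_k-\zeta_k'|-C\delta^{\kappa\tau^k}.
\]
These differences are bounded by $2$. Iterating the inequality, we
conclude that $|\zeta_k-\zeta_k'|\le
C\delta^{\kappa\tau^k}/(\sqrt2-1)$ for all large $k$.

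So, on $\cG_U$, the point $\zeta_k$ lies in a deterministic arc of
length $O(\delta^{\kappa\tau^k})$. By Lemma~\ref{propagate} at
iteration $k+2$,
\[
\Pr(\cG_U)\le C\,\eps_{k+2}^{-C_2}\,(\tau^kL)^3\,\delta^{\kappa\tau^k}.
\]
Since $\theta<\tau$, the right-hand side tends to zero as
$k\to\infty$.
\end{pro}

\section{Conclusions} \label{conclusions}

The steps of the Sequential Secant Method can lose linear
independence, and for an open set of problems they normally do.
Nevertheless, when the second derivative is nondegenerate, this loss
is usually far too slow to affect the order of convergence. We proved
that the method attains exactly its classical order from all nearby
starts except for a polynomially small fraction, with no restarts,
auxiliary points, or bounds on the coefficients. The same argument
gives a superlinear convergence theorem for the secant acceleration of
residual methods whose hypotheses concern only the problem, the
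parameters, and the start.

The results have definite limits. They assume exact arithmetic, so
they do not make safeguards unnecessary in floating-point codes. The
constants $c$ and $\delta_0$ depend on the problem and on the
dimension, and we have not estimated them. The memory is $n$, and
nothing is claimed for the case $p\ll n$ that is used for very large
systems. Finally, the initial history must have a joint density. It
would be interesting to know whether the theorem remains true when the
history is built deterministically from one random point, as in the
usual initialization of Anderson mixing.

\end{document}
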